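# Minimax Regret of Cascading Contextual Assortment Bandits, up to Universal Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of the cascading contextual assortment bandit of Choi, Udwani and Oh up to universal constant factors. For $K$ assortments of $M$ items, dimension $d\ge2$, any horizon $T$ and a large enough ground set, it is
$$\Theta\Big((1+M/e)^{-K}\min\Big\{T,\;Kd\sqrt{T\log\big(e+T/(Kd)^2\big)}\Big\}\Big).$$
The previous bound for this model was $\tilde{\mathcal O}(d\sqrt T+Md^2/\kappa)$, where $\kappa$ is a curvature constant. Our first algorithm, `SWAP-CCA`, attains the optimal rate except for the argument of the logarithm. Our second, `SWAP-CCA+`, matches our lower bound, including the logarithm. Both compete with the exactly optimal cascade and run in polynomial time for each fixed $K$. Time polynomial in $K$ is impossible at this rate unless NP = RP.

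## 1 Introduction

Many recommender systems display rows of items, and a user moves down the rows until something is worth a click. Choi, Udwani and Oh [4] modeled this interaction as the *cascading contextual assortment bandit*. The agent offers $K$ assortments of $M$ items each, and the user responds to each examined assortment according to a multinomial logit (MNL) model. The case $M=1$ is a cascading bandit [9; 17], and $K=1$ is an MNL bandit with uniform rewards [10; 15].

The main theorem of [4] gives regret $\tilde{\mathcal O}(d\sqrt T+Md^2/\kappa)$, where $1/\kappa$ is at least of order $M^2$. Both special cases have since been sharpened. For $M=1$, Choi, Lee and Oh [3] showed that regret eventually decays geometrically in $K$. For $K=1$, Lee and Oh [10] obtained the leading term $\tilde{\mathcal O}(d\sqrt{T/M})$. To our knowledge, neither a better upper bound nor a lower bound is available when both $K$ and $M$ exceed one. We therefore ask:

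*What is the optimal regret as a joint function of $K$, $M$, $d$ and $T$?*

Three obstacles arise. (i) **The common level of the utilities is hard to learn**, because an assortment goes unclicked with probability only of order $1/M$. (ii) **The selected items must be grouped into assortments.** This decision is absent from both special cases, and it depends on utilities that are poorly estimated. (iii) **The hardest instances lie near the boundary of the feature space**, which changes the logarithmic factor when $K$ is large.

Table 1: Regret bounds under logistic or MNL clicks. The parameters of [3] satisfy $0\le\underline p\le\bar p<1$. The symbol $\Psi_0$ denotes the rate in the abstract. Appendix A discusses the case $K=1$.

| Work | Setting | Upper bound | Lower bound |
|---|---|---|---|
| [14] | $M=1$ | $\tilde{\mathcal O}(d\sqrt T+d^2/\kappa)$ | – |
| [3] | $M=1$ | $\tilde{\mathcal O}(\min\{K\bar p^{K-1},1\}d\sqrt T)$ | $\Omega(\min\{K\underline p^{K-1},1\}d\sqrt T)$ |
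| [10] | $K=1$ | $\tilde{\mathcal O}(d\sqrt{T/M}+d^2/\kappa)$ | see Appendix A |
| [4] | all $K,M$ | $\tilde{\mathcal O}(d\sqrt T+Md^2/\kappa)$ | – |
| This work | all $K,M$ | $\mathcal O(\Psi_0)$ | $\Omega(\Psi_0)$ |

We make the following contributions.

- We prove that `SWAP-CCA` has regret $\mathcal O\big(K(1+M/e)^{-K}d\sqrt{T\log(e+T/d^2)}\big)$ (Theorem 4.2). The bound has no additive term and no dependence on $\kappa$.
- We prove that `SWAP-CCA+` reduces the logarithm to $\log(e+T/(Kd)^2)$ (Theorem 5.1).
- We prove a matching lower bound for all $K,M,T\ge1$ and $d\ge2$ (Theorem 6.1). The two bounds also match when the utilities are known to be at least any given level in $[-1,0]$.
- We implement both algorithms without an optimization oracle, and show that a running time superpolynomial in $K$ is necessary unless NP = RP (Proposition 7.1).

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\|x\|_H^2=x^\top Hx$, and $\mathbb B$ is the Euclidean unit ball of $\mathbb R^d$. The letters $C$ and $c$, without subscripts, denote positive universal constants that may change between occurrences. We put $L=KM$ and $\phi(W)=\log(1+W)$. For a vector $v$ and a set $A$, let $v(A)=\sum_{i\in A}v_i$.

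### 2.2 Cascading Contextual Assortment Bandit Problem

There are $N\ge L$ items. A cascade $S=(A_1,\dots,A_K)$ is a list of $K$ disjoint sets of $M$ items. If their union is $U$, we call $S$ a *partition* of $U$.

An instance consists of a parameter $\theta^*$ and features $x_{ti}$ for $t\in[T]$ and $i\in[N]$, all fixed in advance. The *utility* of item $i$ is $w^*_{ti}=x_{ti}^\top\theta^*$, and its *weight* is $v^*_{ti}=\exp(w^*_{ti})$. The outside option $0$ has $x_{t0}=0$, and we write $A^+=A\cup\{0\}$.

In round $t$, the agent sees the current features and offers $S_t=(A_{t1},\dots,A_{tK})$. The user examines the assortments in order. At assortment $A$, the user picks $i\in A^+$ with probability $p_t(i|A,\theta^*)$, where
$$p_t(i|A,\theta)=\frac{\exp(x_{ti}^\top\theta)}{\sum_{j\in A^+}\exp(x_{tj}^\top\theta)}.$$
The user continues only after picking $0$, and the agent observes all picks. The expected reward is the click probability
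$$1-e^{-F(S_t,v_t^*)},\qquad\text{where}\quad F(S,v)=\sum_{k=1}^K\phi(v(A_k)).$$
As observed in [4], it does not depend on the order of the assortments.

### 2.3 Regret

Let $S_t^*$ maximize $F(\cdot,v_t^*)$. Define
$$\mathcal R_t=e^{-F(S_t,v_t^*)}-e^{-F(S_t^*,v_t^*)},\qquad \mathcal R(T)=\mathbb E\sum_{t=1}^T\mathcal R_t .$$
This is the $\alpha$-regret of [4] with $\alpha=1$, so our upper bounds apply to every $\alpha\le1$. We work with the gap $\Delta_t=F(S_t^*,v_t^*)-F(S_t,v_t^*)\ge0$, which satisfies
$$e^{-F(S_t^*,v_t^*)}\,\Delta_t\;\le\;\mathcal R_t\;\le\; e^{-F(S_t,v_t^*)}\min\{1,\Delta_t\}.\tag{1}$$

## 3 Algorithm: `SWAP-CCA`

We omit the index $t$ from quantities used within a single round.

**Algorithm 1** `SWAP-CCA`

**Input:** $\gamma>0$, $\theta_1\in\mathbb B$, $H_0\succ0$. **For** $t=1,2,\dots$:

1. Let $U$ consist of the $L$ items with the largest $x_i^\top\theta_t$.
2. Choose a partition $\hat S=(\hat A_1,\dots,\hat A_K)$ of $U$ as in Section 3.1.
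3. Independently draw a matching $\mu$ as in Section 3.2 and a uniform index $k\in[K]$.
4. For each $(i,j)\in\mu$ with $j\in\hat A_k$, replace $j$ by $i$ independently with probability $1/2$. Call the resulting assortment $A_{t1}$.
5. Offer $A_{t1}$, followed by the $\hat A_{k'}$ with $k'\ne k$. Observe the pick $o_t\in A_{t1}^+$.
6. Compute $H_t$ and $\theta_{t+1}$ by (3).

### 3.1 Balanced or Random Grouping

If $M\le\gamma$, round each $\exp(x_j^\top\theta_t)$, $j\in U$, down to a point $\tilde v_j$ of the grid $\{1/e+m/\gamma:m=0,1,\dots\}$. Then let $\hat S$ maximize $F(\cdot,\tilde v)$ over partitions of $U$. If $M>\gamma$, let $\hat S$ be a uniformly random partition of $U$.

### 3.2 Exploration by Random Swaps

For $i\notin U$ and $j\in U$, put $z_{ij}=x_i-x_j$ and $c_{ij}=-z_{ij}^\top\theta_t\ge0$. Let $\mathcal P$ be the convex hull of the indicator vectors of all matchings, of any size, between $[N]\setminus U$ and $U$. For $y\in\mathcal P$, define
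$$\Sigma(y)=I+\frac{\gamma^2}{L}\sum_{i,j}y_{ij}z_{ij}z_{ij}^\top,\qquad \Phi(y)=\frac1\gamma\log\det\Sigma(y)-\frac1L\sum_{i,j}y_{ij}c_{ij}.$$
The algorithm finds $y\in\mathcal P$ with
$$\langle\nabla\Phi(y),y'-y\rangle\le1/\gamma\quad\text{for all }y'\in\mathcal P.\tag{2}$$
Any maximizer of $\Phi$ qualifies. It then draws a matching $\mu$ with $\mathbb P((i,j)\in\mu)=y_{ij}$.

This step applies the log-determinant barrier of Foster et al. [5] to swaps. Placing the exploratory assortment first, where it is certain to be examined, is an idea of [4].

### 3.3 Online Parameter Estimation

We apply the online Newton step [8] to the feedback from the first assortment:
$$\begin{aligned}g_t&=\sum_{i\in A_{t1}}p_t(i|A_{t1},\theta_t)x_i-x_{o_t},\qquad H_t=H_{t-1}+g_tg_t^\top,\\ \theta_{t+1}&=\operatorname*{argmin}_{\theta\in\mathbb B}\big\|\theta-(\theta_t-e^8H_t^{-1}g_t)\big\|_{H_t}.\end{aligned}\tag{3}$$

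## 4 Regret Analysis of `SWAP-CCA`

### 4.1 Regularity Condition

**Assumption 4.1.** The parameter $\theta^*$ and all features $x_{ti}$ lie in $\mathbb B$.

**Discussion of the assumption.** This is the normalization of [4], and we assume it throughout. No assumption on $\kappa$ is needed. Whenever all utilities lie in $[-1,1]$, every choice probability satisfies
$$\frac{e^{-2}}{M+1}\le p(i|A)\le\frac{e^2}{M+1},\qquad i\in A^+.\tag{4}$$
The derivative of $\phi(v(A))$ with respect to the utility of item $i$ is $p(i|A)$. Hence
$$\text{raising one offered utility by }\eta\text{ within }[-1,1]\text{ raises }F\text{ by an amount in }\Big[\frac{\eta}{2e^2M},\frac{e^2\eta}{M}\Big].\tag{5}$$

### 4.2 Regret Bound of `SWAP-CCA`

**Theorem 4.2.** *Let $\ell=\log(e+T/d^2)$, and run `SWAP-CCA` with $\gamma=\sqrt{T/\ell}$, $\theta_1=0$ and $H_0=dI$. If $p_t(0|A,\theta^*)\le\bar p$ for all rounds $t$ and assortments $A$, then*
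$$\mathcal R(T)\le\bar p^{\,K}\min\big\{T,\;CKd\sqrt{T\ell}\big\}.$$
*The value $\bar p=(1+M/e)^{-1}$ is always admissible.*

**Discussion of Theorem 4.2.** The algorithm does not need to know $\bar p$. Compared with Theorem 5.2 of [4], the term $\tilde{\mathcal O}(Md^2/\kappa)$ disappears and a factor $\sqrt{\log T}$ is saved. The leading term is also multiplied by $K(1+M/e)^{-K}$. This multiplier never exceeds $e/M$, and it decays like $M^{-K}$ for fixed $K$.

### 4.3 Proof Outline

Let $\mathbb E_t$ denote expectation given the past and the current features. Put $\delta=\theta^*-\theta_t$ and $\varepsilon_i=x_i^\top\delta$, so that $\varepsilon_0=0$. We measure the estimation error by
$$V_t=\min_{\lambda\in\mathbb R}\frac1{M+1}\sum_{i\in A_{t1}^+}(\varepsilon_i-\lambda)^2,\qquad \bar V_t=\mathbb E_tV_t .$$
The following lemmas hold for arbitrary inputs $(\gamma,\theta_1,H_0)$. They are proved in Appendix B.

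**Lemma 4.3** (Estimation)**.** *We have $\mathbb E\sum_tV_t\le C\mathcal E$, where*
$$\mathcal E=\|\theta_1-\theta^*\|_{H_0}^2+d\log\Big(1+\frac1d\,\mathbb E\sum_t\|g_t\|^2_{H_0^{-1}}\Big).$$

**Lemma 4.4** (Information in one assortment)**.** *In every round,*
$$Q:=\frac1L\sum_{i,j}y_{ij}(z_{ij}^\top\delta)^2\le16\,\bar V_t,\qquad \frac1L\sum_{j\in U}\varepsilon_j^2\le8M\,\bar V_t .$$

Thus the utility differences that govern item selection are learned with no loss in $M$. The individual utilities, which govern the grouping, suffer a loss of a factor $M$. The next lemma compensates for it.

**Lemma 4.5** (Stability of optimal partitions)**.** *Let $v,v'\in[1/e,e]^U$ and $\beta^2=\frac1L\sum_{j\in U}(v_j-v'_j)^2$. Let $S$ and $S'$ be optimal partitions of $U$ for $v$ and $v'$, respectively. Then*
$$F(S,v)-F(S',v)\le2e^3K\,(\beta/M+\beta^2).$$

Lipschitz continuity alone would give only $\mathcal O(K\beta)$. The gain comes from the fact that optimal partitions have nearly equal total weights.

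**Lemma 4.6** (One round)**.** *We have $\mathbb E_t\Delta_t\le CK(d/\gamma+\gamma\bar V_t)$.*

By Lemmas 4.3 and 4.6, a run on any fixed sequence of at most $T$ rounds satisfies
$$\mathbb E\sum_t\Delta_t\le CK\,(dT/\gamma+\gamma\mathcal E).\tag{6}$$
For the inputs of Theorem 4.2, the bound $\|g_t\|\le2$ gives $\mathcal E\le d+d\log(1+4T/d^2)\le Cd\ell$. The right side of (6) is then at most $CKd\sqrt{T\ell}$. Since $e^{-F(S_t,v_t^*)}\le\bar p^K$, the theorem follows from (1). ∎

## 5 Optimal Logarithmic Factor

For $a\in[0,1]$, let $\mathcal I_a$ be the class of instances in which every utility is at least $a-1$. The class $\mathcal I_0$ contains all instances satisfying Assumption 4.1. Define
$$q_a=(1+Me^{a-1})^{-K},\qquad h=a+\frac1K,\qquad \ell_a=\log\Big(e+\frac{Th^2}{d^2}\Big),$$
$$\Psi_a=q_a\min\big\{T,\,Kd\sqrt{T\ell_a}\big\}.$$
On $\mathcal I_a$, every cascade has no-click probability at most $q_a$.

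### 5.1 Algorithm: `SWAP-CCA+`

When $h$ is small, a round can be costly only if the offered features cluster around $-\theta^*$. The algorithm sorts rounds by where their features cluster, and runs a separate local learner for each region.

If $K=1$ or $T\le K^2d^2$, it simply runs `SWAP-CCA` as in Theorem 4.2. Otherwise it sets
$$n=\Big\lceil\frac{\sqrt T}{Kd}\Big\rceil\ge2,\qquad r=\sqrt{a+\frac{4\log n}{K}},\qquad\sigma=(17n^2r)^2 .$$
Let $\bar x_U$ be the mean feature of a set $U$ in the current round. Call a set $U$ of $L$ items *safe* if $1-\|\bar x_U\|\ge r^2$.

**Algorithm 2** `SWAP-CCA+`

**Input:** $a$. Draw $\tau$ uniformly from $[12r,\,12r(1+n^2)]$. **For** $t=1,\dots,T$:

1. Let $u_t$ be a unit vector with $u_t^\top\bar x_{[L]}=\|\bar x_{[L]}\|$. Sort the items by $u_t^\top x_i$. Let $U'$ consist of the $\lceil L/2\rceil$ lowest and the $\lfloor L/2\rfloor$ highest.
2. If $[L]$ or $U'$ is safe, offer any partition of that set and end the round. Otherwise call the round *concentrated*.
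3. With probability $n/T$, independently of everything else, declare $u=u_t$ a *center*. Attach to it a new copy of `SWAP-CCA` with
$$\gamma=\sqrt{T/\ell_a},\qquad\theta_1=-u,\qquad H_0=\frac d\sigma(I-uu^\top)+\frac d{\sigma^2}uu^\top .$$
4. Pass the round to the copy at the oldest center $u$ with $1-u^\top u_t\le\tau^2$. If there is no such center, offer any cascade.

The use of ordered centers with one random radius is borrowed from metric partitioning [1].

### 5.2 Regret Analysis of `SWAP-CCA+`

**Theorem 5.1.** *For every $a\in[0,1]$ and every instance in $\mathcal I_a$, `SWAP-CCA+` satisfies $\mathcal R(T)\le C\Psi_a$.*

**Discussion of Theorem 5.1.** For $a=0$, the logarithm is $\log(e+T/(Kd)^2)$. For $a$ bounded away from zero, it has the same order as in Theorem 4.2. The proof is in Appendix C.

## 6 Regret Lower Bound

**Theorem 6.1.** *Let $d\ge2$, $K,M,T\ge1$, $a\in[0,1]$ and $N\ge2^{d-1}KM$. Every policy has $\mathcal R(T)\ge c\Psi_a$ on some instance in $\mathcal I_a$. Consequently,*
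$$c\,\Psi_a\le\inf_{\text{policies}}\ \sup_{\mathcal I_a}\ \mathcal R(T)\le C\,\Psi_a .$$

**Discussion of Theorem 6.1.** The two bounds have the same exponential base, polynomial factors and logarithm, and neither requires a long horizon. In particular, the minimax regret grows linearly until $T$ is of order $K^2d^2$. For $d=2$, it suffices to have $N=2KM$ items. The proof, in Appendix D, uses features of growing scale, an idea due to Li, Wang and Zhou [12] for linear bandits.

## 7 Computing the Combinatorial Action

Choi, Udwani and Oh [4] give a fast $1/2$-approximation for the static problem. Under Assumption 4.1, every cascade has click probability at least $1/2$ once $KM\ge3$. Our rates therefore need a much more accurate computation.

**Proposition 7.1.** *(a) A round of either algorithm needs one projection as in (3) and at most $\mathrm{poly}(N,d,T)\cdot(8T^{3/2})^K$ arithmetic operations and evaluations of elementary functions.*

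*(b) Unless* NP = RP*, no policy running in time polynomial in $(N,K,T)$ guarantees $\mathcal R(T)\le C\Psi_0$ on $\mathcal I_0$ for all $K$ and $T$. This holds even for $M=3$, $d=2$ and $N=3K$.*

The proof is in Appendix E.

## A Further Discussion of Related Work

**Cascading bandits.** Kveton et al. [9] introduced cascading bandits, and Vial et al. [17] found their tabular minimax rate up to logarithms. Liu et al. [14] treated logistic clicks. Apart from [4], the closest work is [3], which established geometric decay in $K$ for $M=1$. Its bounds leave logarithmic factors open and are stated with two bases, $\underline p$ and $\bar p$.

**Assortment bandits.** For $K=1$, Chen et al. [2] proved a lower bound of $\Omega(d\sqrt T/M)$. Lee and Oh [10; 11] proved upper bounds with leading term $\tilde{\mathcal O}(d\sqrt{T/M})$ for uniform rewards.

Theorem 1 of [10] also states a lower bound of $\Omega(d\sqrt{T/M})$ when the outside option has weight one. With a constant independent of $M$, that statement is incompatible with Theorem 4.2 for $M\gg\log T$. The rate $d\sqrt{T/M}$ corresponds to learning only from whether a click occurs, which is all that $M$ identical items reveal. Lemma 4.4 shows that mixed assortments are more informative about utility differences. Our proofs use no result of [10].

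**Techniques.** Bounding regret by an online estimation error, as in Lemma 4.6, follows Foster and Rakhlin [6] and Foster et al. [5]. Related reductions exist for MNL bandits [18] and combinatorial semi-bandits [16]. Newton-type online estimators for MNL models appear in [15; 10].

## B Proofs for Theorem 4.2

### B.1 Proof of Lemma 4.3

Condition on the past and on $A_{t1}$. Let $p^s=p_t(\cdot|A_{t1},\theta_t+s\delta)$ for $s\in[0,1]$. Since $\mathrm{Var}_{p^s}(\varepsilon)=\min_\lambda\sum_ip^s_i(\varepsilon_i-\lambda)^2$, (4) gives
$$e^{-2}V_t\le\mathrm{Var}_{p^s}(\varepsilon)\le e^2V_t .$$

Put $Z_t=g_t^\top(\theta_t-\theta^*)=\varepsilon_{o_t}-\mathbb E_{p^0}\varepsilon$, where $o_t\sim p^1$. We have $\frac{d}{ds}\mathbb E_{p^s}\varepsilon=\mathrm{Var}_{p^s}(\varepsilon)$, and $p^1_i\le e^4p^0_i$ by (4). Therefore, conditionally,
$$\mathbb EZ_t=\int_0^1\mathrm{Var}_{p^s}(\varepsilon)\,ds\ge e^{-2}V_t,\qquad \mathbb EZ_t^2\le e^4\,\mathrm{Var}_{p^0}(\varepsilon)\le e^6V_t .$$
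It follows that $\mathbb E[2e^8Z_t-Z_t^2]\ge e^6V_t$.

The projection in (3) does not increase the $H_t$-distance to $\theta^*$, so
$$\|\theta_{t+1}-\theta^*\|_{H_t}^2\le\|\theta_t-\theta^*\|^2_{H_{t-1}}+Z_t^2-2e^8Z_t+e^{16}\|g_t\|^2_{H_t^{-1}}.$$
Summing and taking expectations gives
$$e^6\,\mathbb E\sum_tV_t\le\|\theta_1-\theta^*\|_{H_0}^2+e^{16}\,\mathbb E\sum_t\|g_t\|^2_{H_t^{-1}}.$$

Next, $\|g_t\|^2_{H_t^{-1}}=1-\frac{\det H_{t-1}}{\det H_t}\le\log\frac{\det H_t}{\det H_{t-1}}$. Telescoping and applying the AM–GM inequality to eigenvalues, we obtain
$$\sum_t\|g_t\|^2_{H_t^{-1}}\le d\log\Big(1+\frac1d\sum_t\|g_t\|^2_{H_0^{-1}}\Big).$$
Jensen's inequality completes the proof. ∎

### B.2 Proof of Lemma 4.4

Condition on the past and on $\hat S,\mu,k$. For $j\in\hat A_k$, let $Y_j$ be the error $\varepsilon$ of the item occupying the place of $j$ after step 4. Put $Y_0=0$. These $M+1$ variables are independent, and
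$$V_t=\frac1{(M+1)^2}\sum_{\{j,j'\}\subseteq\hat A_k^+}(Y_j-Y_{j'})^2,$$
where the sum runs over unordered pairs of distinct indices.

Independence gives $\mathbb E(Y_j-Y_{j'})^2\ge\mathrm{Var}\,Y_j+\mathrm{Var}\,Y_{j'}$. Each index lies in $M$ pairs, and $\mathrm{Var}\,Y_j=(z_{ij}^\top\delta)^2/4$ when $(i,j)\in\mu$. Since $M/(M+1)^2\ge1/(4M)$,
$$\mathbb E_t[V_t\mid\hat S,\mu,k]\ge\frac1{16M}\sum_{(i,j)\in\mu,\ j\in\hat A_k}(z_{ij}^\top\delta)^2 .$$
Averaging over $k$, $\mu$ and $\hat S$ gives $\bar V_t\ge Q/16$.

For the second claim, keep only the pairs containing $0$. Each $j$ stays in place with probability at least $1/2$, so
$$\mathbb E_t[V_t\mid\hat S,\mu,k]\ge\frac1{8M^2}\sum_{j\in\hat A_k}\varepsilon_j^2 .$$
Averaging again proves the claim. ∎

### B.3 Proof of Lemma 4.5

We first show that, in an optimal partition, the total weights of any two assortments differ by at most $e$. Suppose $v(A)-v(A')>e$. The two sets have equal size, so some $i\in A$ and $j\in A'$ have $\eta:=v_i-v_j>0$, and necessarily $\eta<e$. Exchanging $i$ and $j$ increases $(1+v(A))(1+v(A'))$ by $\eta\,(v(A)-v(A')-\eta)>0$. This contradicts optimality.

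Put $b=v-v'$ and $\bar W=v'(U)/K$. Let $P=(A_1,\dots,A_K)$ be either $S$ or $S'$. The Cauchy–Schwarz inequality gives
$$\sum_k|b(A_k)|\le L\beta,\qquad\sum_kb(A_k)^2\le ML\beta^2,\qquad |b(U)|/K\le M\beta .$$
By the mean value theorem, $F(P,v)-F(P,v')=\sum_k\phi'(W_k)\,b(A_k)$ for some $W_k$ between $v'(A_k)$ and $v(A_k)$.

If $P=S'$, then $|v'(A_k)-\bar W|\le e$. If $P=S$, then $|v(A_k)-v(U)/K|\le e$, so $|v(A_k)-\bar W|\le e+M\beta$. In both cases,
$$|W_k-\bar W|\le e+M\beta+|b(A_k)|.$$
Since $|\phi''|\le e^2/M^2$ on $[M/e,\infty)$,
$$\begin{aligned}\big|F(P,v)-F(P,v')-\phi'(\bar W)b(U)\big|&\le\frac{e^2}{M^2}\sum_k|b(A_k)|\big(e+M\beta+|b(A_k)|\big)\\&\le e^2K\,(e\beta/M+2\beta^2).\end{aligned}$$
The term $\phi'(\bar W)b(U)$ is the same for $S$ and $S'$. Subtracting the two estimates and using $F(S,v')\le F(S',v')$ proves the lemma. ∎

### B.4 Proof of Lemma 4.6

Write $\Sigma=\Sigma(y)$. We have $\partial_{ij}\Phi(y)=\frac1L(\gamma\|z_{ij}\|^2_{\Sigma^{-1}}-c_{ij})$ and
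$$\frac\gamma L\sum_{i,j}y_{ij}\|z_{ij}\|^2_{\Sigma^{-1}}=\frac1\gamma\mathrm{tr}(I-\Sigma^{-1})\le\frac d\gamma .$$
Hence (2) implies that, for every $y'\in\mathcal P$,
$$\frac1L\sum_{i,j}y'_{ij}\big(\gamma\|z_{ij}\|^2_{\Sigma^{-1}}-c_{ij}\big)+\frac1L\sum_{i,j}y_{ij}c_{ij}\le\frac{d+1}\gamma .$$
Moreover,
$$z_{ij}^\top\theta^*=z_{ij}^\top\delta-c_{ij}\le\gamma\|z_{ij}\|^2_{\Sigma^{-1}}-c_{ij}+\frac{\|\delta\|_\Sigma^2}{4\gamma}.$$
Using $\|\delta\|_\Sigma^2\le4+\gamma^2Q$, $\sum y'_{ij}\le L$ and Lemma 4.4, we obtain
$$\frac1L\sum_{i,j}y'_{ij}z_{ij}^\top\theta^*+\frac1L\sum_{i,j}y_{ij}c_{ij}\;\le\;D:=\frac{d+2}\gamma+4\gamma\bar V_t .\tag{7}$$

Write $F(\cdot)=F(\cdot,v_t^*)$, and let $S^\circ$ maximize $F$ over partitions of $U$. Then
$$\Delta_t=\underbrace{F(S_t^*)-F(S^\circ)}_{\text{selection}}+\underbrace{F(S^\circ)-F(\hat S)}_{\text{grouping}}+\underbrace{F(\hat S)-F(S_t)}_{\text{exploration}}.$$
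We bound the conditional expectation of each term by $CKD$.

*Selection.* The function $F$ is strictly increasing in each offered utility. Hence the item set $U^*$ of $S_t^*$ consists of $L$ items of largest true utility. Take any perfect matching $\mu^*$ between $U^*\setminus U$ and $U\setminus U^*$. Each of its pairs has $z_{ij}^\top\theta^*\ge0$.

Replacing each matched $i$ in $S_t^*$ by its partner gives a partition of $U$. By (5), (7) and $c_{ij}\ge0$,
$$F(S_t^*)-F(S^\circ)\le\frac{e^2}M\sum_{(i,j)\in\mu^*}z_{ij}^\top\theta^*\le e^2KD .$$

*Grouping when $M\le\gamma$.* Apply Lemma 4.5 with $v=v_t^*$ and $v'=\tilde v$. We have $|v^*_{tj}-\tilde v_j|\le e|\varepsilon_j|+1/\gamma$, so Lemma 4.4 gives $\beta\le e\sqrt{8M\bar V_t}+1/\gamma$. Because $1\le M\le\gamma$,
$$\beta/M+\beta^2\le C\big(\sqrt{\bar V_t}+M\bar V_t+1/\gamma\big)\le C\,(1/\gamma+\gamma\bar V_t)\le CD .$$

*Grouping when $M>\gamma$.* Let $\bar W=v_t^*(U)/K$. Concavity gives $F(S^\circ)\le K\phi(\bar W)$. Each $v_t^*(\hat A_k)$ is the sum of a sample of size $M$ drawn without replacement. It has mean $\bar W$, and its variance is at most $e^2M$ because distinct draws have nonpositive covariance.

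Taylor's theorem with $|\phi''|\le e^2/M^2$ gives $\mathbb E_t\phi(v_t^*(\hat A_k))\ge\phi(\bar W)-e^4/(2M)$. The expected grouping loss is therefore at most $e^4K/(2\gamma)\le CKD$.

*Exploration.* The swap $(i,j)$ is carried out with probability $y_{ij}/(2K)$. It lowers one utility by at most $c_{ij}+|z_{ij}^\top\delta|$. By (5),
$$\mathbb E_t[F(\hat S)-F(S_t)]\le\frac{e^2}{2L}\sum_{i,j}y_{ij}\big(c_{ij}+|z_{ij}^\top\delta|\big)\le\frac{e^2}2\big(D+\sqrt Q\big)\le e^2D .$$
The second step uses (7) with $y'=0$ and the Cauchy–Schwarz inequality. The third uses $\sqrt Q\le1/\gamma+\gamma Q/4\le D$. ∎

## C Proof of Theorem 5.1

If $K=1$, then $\ell\le\ell_a$. If $T\le K^2d^2$, then $\Psi_a=q_aT$. In both cases, Theorem 4.2 with $\bar p^K=q_a$ suffices. Assume from now on that $K\ge2$ and $T>K^2d^2$.

For $x,x'\in\mathbb B$, let $\rho(x,x')=\sqrt{1-x^\top x'}$. This function satisfies the triangle inequality. To see this, extend any three points of $\mathbb B$ to unit vectors of $\mathbb R^{d+3}$, using a separate new coordinate for each. Their pairwise distances then equal $\sqrt2\,\rho$. Put $\omega=-\theta^*$.

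**Lemma C.1.** *If $\rho(\bar x_U,\omega)\ge r$, then offering any partition of $U$ incurs regret at most $q_a/n$.*

*Proof.* The mean utility over $U$ is $\bar w=\rho(\bar x_U,\omega)^2-1\ge a-1+4(\log n)/K$. The function $G(w)=\log(1+Me^w)$ is convex, and $G'\ge1/(1+e)>1/4$ on $[-1,\infty)$. Applying Jensen's inequality within each assortment and then across assortments gives
$$F\ge KG(\bar w)\ge KG(a-1)+\log n .$$
The claim follows from (1). ∎

**Lemma C.2.** *In a concentrated round, every set $U$ of $L$ items satisfies $\rho(\bar x_U,u_t)\le5r$.*

*Proof.* Let $\bar x_-$ and $\bar x_+$ be the means of the low and high parts of $U'$. Every set $U$ of $L$ items satisfies
$$u_t^\top\bar x_-\le u_t^\top\bar x_U\le u_t^\top\bar x_+ .$$
Since $[L]$ is not safe, $\rho(\bar x_+,u_t)\le\rho(\bar x_{[L]},u_t)<r$.

Since $U'$ is not safe, some unit vector $u'$ has $\rho(\bar x_{U'},u')<r$. The function $\rho(\cdot,u')^2$ is affine and nonnegative, and each part contains at least a third of $U'$ because $L\ge2$. Hence $\rho(\bar x_\pm,u')\le\sqrt3\,r$. Therefore
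$$\rho(\bar x_U,u_t)\le\rho(\bar x_-,u_t)\le\rho(\bar x_-,u')+\rho(u',\bar x_+)+\rho(\bar x_+,u_t)\le5r.\qquad∎$$

**Lemma C.3.** *Condition on $\tau$ and on which rounds create centers. The copy at any center $u$ with $\rho(u,\omega)\le\tau$ has expected regret at most $Cq_aKd\sqrt{T\ell_a}$.*

*Proof.* Under this conditioning the copy receives a fixed subsequence of rounds, so (6) applies. We bound $\mathcal E$.

We have $\tau+5r\le17n^2r=\sqrt\sigma$. Thus $1-u^\top\omega\le\sigma$. By Lemma C.2, also $1-u^\top\bar x_U\le\sigma$ for every set $U$ of $L$ items in every round that the copy receives.

For $x\in\mathbb B$, the component orthogonal to $u$ has squared norm at most $1-(u^\top x)^2\le2(1-u^\top x)$. Consequently,
$$\|\theta_1-\theta^*\|_{H_0}^2=\|\omega-u\|^2_{H_0}\le3d,\qquad\|x\|^2_{H_0^{-1}}\le\frac{2\sigma(1-u^\top x)+\sigma^2}d .$$
So the sum of $\|x_i\|^2_{H_0^{-1}}$ over any $L$ items, and hence over any smaller set, is at most $3L\sigma^2/d$.

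By convexity and (4),
$$\mathbb E_t\big[\|g_t\|^2_{H_0^{-1}}\,\big|\,A_{t1}\big]\le\frac{4e^2}M\sum_{i\in A_{t1}}\|x_i\|^2_{H_0^{-1}}.$$
Given $\hat S$ and $\mu$, only the $L$ items of $\hat S$ and their at most $L$ partners can enter $A_{t1}$. Each does so with probability at most $1/K$. Hence $\mathbb E_t\|g_t\|^2_{H_0^{-1}}\le24e^2\sigma^2/d$, and
$$\mathcal E\le3d+d\log\big(1+24e^2T\sigma^2/d^2\big).$$

Let $X=Th^2/d^2$. We have $r^2\le4nh$, so $\sigma\le Cn^5h$. Also $n\le2\sqrt T/(Kd)\le2\sqrt X$. Thus $T\sigma^2/d^2\le CX^6$ and $\mathcal E\le Cd\ell_a$. Now (6) with $\gamma=\sqrt{T/\ell_a}$, together with (1), proves the lemma. ∎

*Proof of Theorem 5.1.* Call a round *critical* if it is concentrated and $\rho(u_t,\omega)\le6r$. This property depends only on the instance.

A safe set has $\rho(\bar x_U,\omega)^2\ge1-\|\bar x_U\|\ge r^2$. In a concentrated round that is not critical, Lemma C.2 gives $\rho(\bar x_U,\omega)>6r-5r=r$ for every $U$. By Lemma C.1, the noncritical rounds contribute at most $q_aT/n$ in total.

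Call a center $u$ *inner* if $\rho(u,\omega)<\tau-6r$, and *outer* if $\rho(u,\omega)>\tau+6r$. The centers are independent of $\tau$, and their expected number is at most $n$. A given center is of neither type with probability at most $12r/(12rn^2)=1/n^2$. So the event that some center is of neither type has probability at most $1/n$, and it contributes at most $q_aT/n$.

Suppose now that every center is inner or outer. By the triangle inequality, a critical round passes the test in step 4 at every inner center and fails it at every outer center. A center created in a critical round has $\rho(u,\omega)\le6r<\tau$, so it is not outer and must be inner.

Therefore, from the first critical round that creates a center onward, all critical rounds go to the oldest inner center. Lemma C.3 bounds the regret of that copy. The expected number of earlier critical rounds is at most $T/n$, and each costs at most $q_a$.

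Adding these contributions and using $T/n\le Kd\sqrt T$, we obtain
$$\mathcal R(T)\le3q_aT/n+Cq_aKd\sqrt{T\ell_a}\le Cq_aKd\sqrt{T\ell_a}.$$
The bound $\mathcal R(T)\le q_aT$ follows from (1). ∎

## D Proof of Theorem 6.1

**Parameters.** Put $m=d-1$, $X=Th^2/d^2$, $s=\sqrt{h/6}$ and
$$J=\max\big\{1,\lfloor\tfrac14\log X\rfloor\big\},\qquad\epsilon=\frac1{18}\min\Big\{\frac1K,\;d\sqrt{\frac JT}\Big\},\qquad w_0=a-1+\frac1{2K}.$$
Since $h\le2\le d$, we have $X\le T$. Thus $c\,\ell_a\le J\le T$. We also have
$$3^J\epsilon\le s^2,\qquad|w_0|\le1-\tfrac32s^2 .\tag{8}$$

For the first inequality, if $J=1$ then $3\epsilon\le1/(6K)\le s^2$. If $J\ge2$, then $d/\sqrt T=h/\sqrt X\le he^{-2J}$, so $3^J\epsilon\le\frac h{18}\sqrt J(3/e^2)^J\le s^2$.

For the second, note that $\frac32s^2=h/4$. If $w_0\le0$, then $1-|w_0|\ge h/2$. Otherwise $1-|w_0|\ge1/2\ge h/4$.

**Instances.** Give each item a label $b\in\{\pm1\}^m$, using every label at least $L$ times. For $\xi=(\xi_1,\dots,\xi_J)\in(\{\pm1\}^m)^J$, set
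$$\vartheta_j=\frac s{\sqrt m}\sum_{j'=1}^{j}3^{-j'}\xi_{j'}\quad(0\le j\le J),\qquad\theta^*=\big(\sqrt{1-s^2},\,\vartheta_J\big).$$
Then $\|\vartheta_j\|\le s/2$, so $\theta^*\in\mathbb B$.

Divide the horizon into $J$ stages of $\lfloor T/J\rfloor$ rounds. Any remaining rounds repeat the features of stage $J$, and we ignore their regret. In stage $j$, an item with label $b$ has feature
$$x=\Big(\frac{w_0-\chi^\top\vartheta_{j-1}}{\sqrt{1-s^2}},\ \chi\Big),\qquad\chi=\frac{3^j\epsilon}{s\sqrt m}\,b .$$
By (8), $\|\chi\|\le s$ and $|w_0-\chi^\top\vartheta_{j-1}|\le1-s^2$. Hence $x\in\mathbb B$. Its utility is
$$w_0+\frac\epsilon m\,b^\top\zeta_j,\qquad\zeta_j=\sum_{j'=j}^J3^{j-j'}\xi_{j'} .$$
Each coordinate of $\zeta_j$ has the same sign as the corresponding coordinate of $\xi_j$, and has magnitude in $[1/2,3/2]$. All utilities therefore lie in $[a-1,\,a-1+1/K]$. So the instance belongs to $\mathcal I_a$, and every cascade has no-click probability at least $q_a/e$.

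**Regret in one round.** In stage $j$, an optimal cascade uses only the label $\xi_j$. For a round $t$ of this stage, let $\pi_{tl}$ be the fraction of offered items whose label differs from $\xi_j$ in coordinate $l$. Each such disagreement lowers a utility by at least $\epsilon/m$. By (5) and (1),
$$\mathcal R_t\ge\frac{q_aK\epsilon}{2e^3}\cdot\frac1m\sum_{l=1}^m\pi_{tl}.\tag{9}$$

**Indistinguishability.** Let $\xi'$ be $\xi$ with coordinate $l$ of $\xi_j$ flipped. The two instances have identical features through stage $j$. In a stage $j'\le j$, their utilities differ by at most $\eta_{j'}=2\epsilon\,3^{j'-j}/m$.

The Kullback–Leibler divergence between two MNL laws is a Bregman divergence of the log-sum-exp function. The Hessian of this function is a covariance matrix. By Taylor's theorem, each assortment examined in stage $j'$ thus contributes divergence at most $\eta_{j'}^2/2$.

Each examined assortment is clicked with probability at least $1/(1+e)$, so fewer than four are examined per round in expectation. By the chain rule, the divergence between the laws of the two histories through stage $j$ is at most
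$$\frac TJ\sum_{j'\le j}2\eta_{j'}^2\le\frac{9T\epsilon^2}{Jm^2}\le\frac19,$$
where we used $d\le2m$. By Pinsker's inequality, their total variation distance is below $1/2$.

For the same offered cascade, the values of $\pi_{tl}$ under $\xi$ and $\xi'$ sum to one. Their expectations under the respective instances therefore sum to at least $1/2$. Thus $\mathbb E\pi_{tl}\ge1/4$ when $\xi$ is uniformly random.

Summing (9) over the $J\lfloor T/J\rfloor\ge T/2$ rounds, the average regret is at least
$$\frac{q_aK\epsilon T}{16e^3}=\frac{q_a}{288e^3}\min\big\{T,\,Kd\sqrt{TJ}\big\}\ge c\,\Psi_a .$$
Some $\xi$ has regret at least this average. The matching upper bound is Theorem 5.1. ∎

## E Proof of Proposition 7.1

**(a)** Only the partition and the matching distribution need comment. In both algorithms, $\gamma\le\sqrt T$.

The partition is optimized only when $M\le\gamma$. We use dynamic programming over the items of $U$. A state records, for each assortment, its current size and the sum of the grid indices of its items. There are at most
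$$\big((M+1)(eM\gamma+1)\big)^K\le(8\gamma^3)^K$$
states, and the final state determines $F(\cdot,\tilde v)$.

To obtain (2), we use Frank–Wolfe steps starting from $y=0$. A maximum-weight bipartite matching gives a vertex $y'$ maximizing $\langle\nabla\Phi(y),y'\rangle$. If (2) fails, replace $y$ by $y+\eta(y'-y)$, where $\eta=\min\{1,1/(64\gamma^4)\}$.

We have $\Sigma\succeq I$ and $\|\Sigma(y')-\Sigma(y)\|_F\le8\gamma^2$. So the second derivative of $\Phi$ along the segment is at least $-64\gamma^3$. Each step therefore raises $\Phi$ by at least $\eta/\gamma-32\gamma^3\eta^2\ge\eta/(2\gamma)$.

Since $\Phi(0)=0$ and $\Phi\le\mathrm{tr}(\Sigma-I)/\gamma\le4\gamma$, the procedure stops after $\mathcal O(1+\gamma^6)$ steps. Its output is an explicit mixture of matchings, from which $\mu$ can be drawn.

**(b)** Hardness of a related static problem was shown in [13] and used in [4]. We reduce from 3-Partition. Its input consists of positive integers $n_1,\dots,n_{3K}$ with sum $Z$ divisible by $K$. The question is whether they split into $K$ triples of equal sum. This problem is NP-complete even when the integers are written in unary [7].

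Take $\theta^*=(1,0)$ and $x_{ti}=(w_i,0)$, where $w_i=-1+\log(1+n_i/Z)$. A triple $A$ has total weight
$$\frac1e\Big(3+\sum_{i\in A}\frac{n_i}Z\Big)\in[3/e,\,4/e].$$
On this interval, $\phi''\le-1/7$.

Suppose that an equal split exists. Any unequal split has a triple whose total weight is at least $1/(eZ)$ away from the mean. Its value of $F$ is therefore smaller than that of an equal split by at least $1/(14e^2Z^2)$. Also, every cascade has $F\le K\phi(3/e)+1/e$.

Round each $w_i$ up to a rational number within $cZ^{-3}$, for a small constant $c$. This changes each value of $F$ by at most $cZ^{-2}$. By (1), each round that offers an unequal split then has regret at least a constant times $q_0/Z^2$.

Hence a policy with regret at most $C\Psi_0$ fails ever to offer an equal split with probability at most $CZ^3\sqrt{\log(e+T)/T}$. This is at most $1/4$ when $T$ is a large constant multiple of $Z^7$.

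Simulate the users with overall total variation error at most $1/4$, and accept exactly when an equal split is offered. This takes polynomial time. It accepts yes-instances with probability at least $1/2$ and never accepts a no-instance. Thus 3-Partition is in RP, and NP = RP. ∎

## F Limitations

Our bounds use the unit norm constraints of [4]. We do not characterize the dependence on a larger norm bound, which would allow very small click probabilities. Matching the factor $d$ in Theorem 6.1 uses exponentially many items in $d$, and smaller ground sets may admit lower regret. Theorem 5.1 uses the fact that features are fixed in advance, whereas the proof of Theorem 4.2 also covers adaptively chosen features. The universal constants are large, and we have not evaluated the algorithms numerically.
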